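\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Dictatorship Theorems for Stable Roommates with Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A roommate market places $2n$ agents in $n$ double rooms, and each agent adds a value for its roommate to a value for its room. Leng and Roy showed that serial dictatorship is strategy-proof and $4$-person stable (4PS), and asked whether top trading cycles can be made strategy-proof and efficient in this model. We prove a converse to their theorem. For strict utilities, a deterministic mechanism is strategy-proof and 4PS if and only if it is a sequential dictatorship. We assume neither non-bossiness nor Pareto optimality, and the latter follows. The same two axioms force a dictator in every fully occupied market of two or more single and double rooms, as soon as one room is double. With Pareto optimality in place of stability, and arbitrary values for sets of roommates, one shared room forces a dictator whatever the capacities are. In each of these settings, no mechanism satisfying the axioms can respect an initial assignment.
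\end{abstract}

\section{Introduction}
A housing office has to decide where each resident lives and with whom. If all rooms are single, this is house allocation, and the office can choose from many strategy-proof (SP) and Pareto optimal (PO) mechanisms. It can let the agents pick in turn, which is serial dictatorship (SD). It can give each agent a room and run top trading cycles (TTC)~\cite{SS,Roth}. It can also distribute rights in many intermediate ways~\cite{Papai,PU}.

Chan et al.~\cite{Chan} introduced a model with double rooms, in which agents value both rooms and roommates. They call an assignment \emph{$4$-person stable} (4PS) if no swap of two agents benefits all four people concerned. This is a mild requirement. If two pairs like living together but sit in each other's favorite rooms, the assignment can be 4PS although everybody agrees on a better one.

Leng and Roy~\cite{LR} studied incentives in this model. They proved that SD is SP and 4PS, and PO for strict utilities. They also built a variant of TTC that is 4PS but neither SP nor PO, and left open whether another variant is SP and PO. Behind this lies a broader question: which of the mechanisms of house allocation survive when rooms are shared?

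\subsection{Our Contribution}
We answer this question for deterministic mechanisms. A \emph{dictator} is an agent who gets its favorite combination of room and roommates at every profile. An assignment is \emph{swap stable} if no swap of two agents benefits every occupant of their two rooms. For double rooms this is exactly 4PS.

\begin{theorem}\label{thm:main}
Consider a market with at least two rooms, at least one of them shared, and as many beds as agents. Let $f$ be a deterministic SP mechanism defined for all strict utilities that are a value for the set of roommates plus a value for the room. Then $f$ has a dictator in each of the following cases:
\begin{itemize}
\item[(A)] all rooms are single or double, and $f$ is swap stable;
\item[(B)] the capacities are arbitrary, and $f$ is PO.
\end{itemize}
\end{theorem}

The shared room is necessary, since TTC has no dictator. The transition is abrupt: after one double room is added to any number of single rooms, a fixed agent must have the first pick of all rooms and all roommates.

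Iterating the theorem characterizes the mechanisms up to the point where only single rooms remain (Theorem~\ref{thm:char}). In the model of~\cite{Chan,LR} with strict utilities, the characterization is complete:
\[
\text{SP and 4PS}\iff\text{SP and PO}\iff\text{sequential dictatorship}.
\]
Here a sequential dictatorship is SD in which the next picker may depend on the reports of agents already placed. Thus the question of Leng and Roy has a negative answer, even if PO is weakened to 4PS. Table~\ref{tab} summarizes the results.

There are two obstacles in the proof. First, mechanisms may be \emph{bossy}: an agent may change the outcomes of others while keeping its own. We therefore cannot carry an assignment from one profile to the next by monotonicity. Second, 4PS does not ensure that a unanimously preferred assignment is chosen. We first find an agent who controls its roommate, and then show that this agent also controls its room.

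\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Market}&\textbf{Incentives}&\textbf{Other axiom}&\textbf{Dictator forced}&\textbf{Source}\\
\hline
Single rooms only&SP&PO&no&\cite{SS,Roth}\\
Pairs, no room values&group SP&PO&yes&\cite{RA}\\
\hline
Double rooms&SP&4PS&yes&Th.~\ref{thm:main}(A)\\
Singles and at least one double&SP&swap stable&yes&Th.~\ref{thm:main}(A)\\
Any capacities, a shared room&SP&PO&yes&Th.~\ref{thm:main}(B)\\
\hline
\end{tabular}
\caption{Deterministic mechanisms for strict preferences and at least two fully occupied rooms.}\label{tab}
\end{table}

\subsection{Further Related Works}
The closest results are due to Root and Ahn~\cite{RA} and to Bade and Root~\cite{BR}. For roommates without preferences over rooms, they show that the \emph{group} strategy-proof and PO mechanisms are sequential dictatorships. In~\cite{RA} everybody is matched. In~\cite{BR} any number of agents may stay alone, a model that we do not treat. Group strategy-proofness excludes bossiness, and Root and Ahn point out that without it no characterization is known even for house allocation. Our Proposition~\ref{prop:match} yields a dictator in their model from individual strategy-proofness and swaps between two pairs.

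Impossibility results for SP, PO and individual rationality together are known in matching~\cite{AB,Sonmez}. Aziz~\cite{Aziz} proves such results for additive preferences over plots and neighbors. These do not describe the mechanisms that remain without individual rationality. Hosseini et al.~\cite{HNR} study how well SP mechanisms for roommates and rooms approximate social welfare. For single rooms, swap stability is the pair-efficiency of Ekici~\cite{Ekici}, who uses it with SP and individual rationality to characterize TTC.

We use the method of option sets~\cite{BP}. Our inductions start from the Gibbard--Satterthwaite theorem in a smallest market. Bade and Root use that theorem for four agents in the same way.

\section{Model}\label{sec:model}
A market has a set $N$ of agents and a set $R$ of $m\ge2$ rooms. Room $r$ has capacity $c(r)\ge1$, and $\sum_r c(r)=|N|$. The room is \emph{shared} if $c(r)\ge2$. Until Section~\ref{sec:sd} we assume that some room is shared. A \emph{cell} is a pair $(S,r)$ with $S\subseteq N$ and $|S|=c(r)$. An \emph{assignment} is a set of cells containing every agent and every room exactly once. The utility of $i\in S$ is
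\[
h_i(S\setminus\{i\})+v_i(r),
\]
where $h_i$ and $v_i$ are arbitrary real functions. Requiring non-negative values would change nothing, as we can add constants. With $n$ double rooms this is the model of~\cite{Chan,LR}.

\noindent\textbf{Types.} Utilities are \emph{strict}: no agent is indifferent between two of its cells. An agent reports a \emph{type}, which determines a ranking of its cells induced by such a utility. Every such ranking is available. Several types may have the same ranking, so mechanisms may use cardinal values or irrelevant information. When we specify a type by values, we break ties by a small perturbation. If a mechanism also accepts ties, our results apply to its restriction to strict utilities.

\noindent\textbf{Stability and Efficiency.} A \emph{swap} exchanges two agents in different rooms. It is \emph{blocking} if all occupants of these rooms strictly gain. An assignment is \emph{swap stable} if it has no blocking swap. It is PO if no assignment makes some agent better off and none worse off. PO implies swap stability.

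\noindent\textbf{Strategy-proofness.} A mechanism maps each profile $P$ of types to an assignment. It is swap stable, or PO, if all its outputs are. It is SP if no agent ever gains by changing its own report. All mechanisms in Sections~\ref{sec:model}--\ref{sec:large} are SP.

\noindent\textbf{Groups.} The \emph{group} of a cell $(S,r)$ is $S$ if $r$ is shared, and the cell itself if $r$ is single. Thus a group forgets only the name of a shared room. A type \emph{puts $G$ first} (or \emph{last}) if it ranks all cells with group $G$ above (or below) all other cells. A type is \emph{group-first} if cells with the same group are consecutive in its ranking. Such a type ranks the groups, and we write $G\succ H\succ\cdots$ for one whose ranking begins with $G,H$.

By additivity, every type orders the shared rooms of each capacity. We call these orders its \emph{room ranking}. Using small room values, we can combine any ranking of groups with any room ranking in a group-first type.

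\subsection{Structural Properties}
The \emph{option set} $O_i(P)$ is the set of cells that $i$ can obtain by varying its report at $P$. Let $A_i(P)$ be the set of their groups. Neither set depends on the report of $i$. By SP, agent $i$ receives its best cell in $O_i(P)$. If its type is group-first, it receives its best group in $A_i(P)$. We use these facts throughout.

We call $A_i$ \emph{full} if it contains every group of $i$. A \emph{group dictator} is an agent $d$ such that $A_d$ is full at every profile. When only one agent's type $Q$ varies, we write $A_d(Q)$ and $O_d(Q)$.

\begin{lemma}\label{lem:moves}
Let $G$ be a group containing distinct agents $d$ and $k$, and fix the types of all other agents. Let $Q$ and $Q'$ be types of $k$.
\begin{itemize}
\item[(a)] If $Q'$ puts $G$ last and $G\in A_d(Q')$, then $G\in A_d(Q)$ and $A_d(Q)\subseteq A_d(Q')$.
\item[(b)] If $Q'$ puts $G$ first and $G\in A_d(Q)$, then $A_d(Q')\subseteq A_d(Q)$.
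\end{itemize}
\end{lemma}
\begin{proof}
Note that $d$ receives $G$ exactly when $k$ does.

(a) If $G$ forms under $Q'$, then $k$ can obtain no other group, so $G$ also forms under $Q$. Applying this when $d$ puts $G$ first gives $G\in A_d(Q)$. For $H\notin A_d(Q')$, applying it when $d$ reports $H\succ G\succ\cdots$ gives $H\notin A_d(Q)$.

(b) Let $H\notin A_d(Q)$ and let $d$ report $H\succ G\succ\cdots$. Then $G$ forms under $Q$. So $k$ can obtain $G$, and does obtain it under $Q'$. Hence $H\notin A_d(Q')$.
\end{proof}

For each agent and each ranking of its groups, select one group-first type with that ranking.

\begin{lemma}\label{lem:lift}
If $A_d$ is full at every profile of selected types, then $d$ is a group dictator.
\end{lemma}
\begin{proof}
We allow arbitrary types for one agent $k\ne d$ at a time. Fix the other types and suppose that $A_d$ is full for all selected types of $k$. Take a group $G$ containing $d$ and $k$, and any type $Q$ of $k$. Lemma~\ref{lem:moves}(a) gives $G\in A_d(Q)$, and then Lemma~\ref{lem:moves}(b) shows that $A_d(Q)$ is full.
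\end{proof}

The next lemma will give two smaller markets with the same dictator.

\begin{lemma}\label{lem:count}
Let $1\le a\le b$ and $|N|\ge\max\{4,a+2b\}$. Suppose that $\varphi$ maps each $a$-subset of $N$ to an agent outside it, and $\psi$ maps each $b$-subset to an agent outside it. Then there are disjoint sets $T,T'$ of sizes $a,b$ with $\varphi(T)\notin T'$ and $\psi(T')\notin T$.
\end{lemma}
\begin{proof}
Suppose not. For a uniformly random disjoint pair $(T,T')$, the events $\varphi(T)\in T'$ and $\psi(T')\in T$ have probabilities $b/(|N|-a)\le1/2$ and $a/(|N|-b)\le1/2$. Hence both probabilities equal $1/2$, and exactly one event holds for each pair. It follows that $a=b$ and $|N|=3a$, so $a\ge2$.

Fix a set $U$ of $a+1$ agents, and let $X=N\setminus U$. Then $|X|=2a-1>a$. Give $x\in X$ the weight $w(x)=|\{u\in U:\varphi(U\setminus\{u\})=x\}|$. The total weight is at most $a+1$, and every $a$-subset $T'\subseteq X$ has weight
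\[
w(T')=|\{u\in U:\psi(T')\notin U\setminus\{u\}\}|\in\{1,a+1\}.
\]
Suppose that some $T'$ has weight $a+1$. Replacing any of its elements by an element of $X\setminus T'$, which has weight zero, shows that each weight is $0$ or $a$. But $a$ does not divide $a+1$. So all $a$-subsets have weight $1$. Then all weights equal $1/a$, which is not an integer.
\end{proof}

The only outside result needed in our proofs is the following.

\begin{theorem}[Gibbard~\cite{Gibbard}, Satterthwaite~\cite{Satt}]\label{thm:gs}
Suppose that finitely many agents can report all strict rankings of a finite set of at least three alternatives. Every SP rule that is onto always selects the first choice of one fixed agent.
\end{theorem}

\noindent\textbf{Organization of the paper.} Section~\ref{sec:match} finds a group dictator for single and double rooms. Section~\ref{sec:rooms} shows that a group dictator is a dictator, which proves Theorem~\ref{thm:main}(A). Section~\ref{sec:large} proves part~(B). Section~\ref{sec:sd} gives the characterization and its consequences.

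\section{Single and Double Rooms}\label{sec:match}
Suppose that there are $p\ge1$ double rooms and $q=m-p$ single rooms. Let $W$ consist of the agents and the single rooms, which we call \emph{vertices}. The \emph{partner} of an agent is its roommate or its single room. We identify the groups of agent $i$ with its possible partners $W\setminus\{i\}$.

If we forget the names of the double rooms, an assignment becomes a \emph{matching}: a partition of $W$ into pairs, none consisting of two rooms. A swap replaces two pairs by two other such pairs on the same four vertices. It is blocking if every agent among them gets a better partner. A \emph{matching rule} maps strict rankings of partners to matchings. An SP and swap stable mechanism, restricted to selected types, gives an SP and swap stable matching rule. Lemma~\ref{lem:moves} holds for matching rules with the same proof.

\begin{proposition}\label{prop:match}
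If $p\ge1$ and $m\ge2$, every SP and swap stable matching rule has an agent who always gets its first choice.
\end{proposition}

We use induction on $m$. For $m=2$ there are three matchings, and each agent can rank them arbitrarily. Any two differ by a swap, so a unanimous first choice is selected, and Theorem~\ref{thm:gs} applies. For the rest of the section, let $m\ge3$.

Call a pair of vertices \emph{admissible} if $q\le1$, or if it consists of an agent and a room. If an admissible pair $\{a,b\}$ is not matched, we can \emph{join} it by the swap that pairs $a$ with $b$ and pairs their former partners with each other. This never pairs two rooms. Deleting an admissible pair leaves a market with $m-1$ rooms, at least one of them double.

\subsection{Removing One Pair}
A \emph{pact} on an admissible pair prescribes a ranking for each agent in the pair, with the other vertex of the pair first. If both vertices are agents, they must rank the remaining vertices in the same order. An agent $d\notin\{a,b\}$ \emph{serves} a pact on $\{a,b\}$ if $A_d\supseteq W\setminus\{a,b,d\}$ whenever the pact is followed, whatever the others report.

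\begin{lemma}\label{lem:serve}
Every pact is served by some agent.
\end{lemma}
\begin{proof}
Let the pact on $\{a,b\}$ be followed throughout, and put $I=W\setminus\{a,b\}$. A ranking of an agent in $I$ is \emph{tame} if it ends with $a,b$ in this order. If all agents in $I$ are tame, then $a$ and $b$ are matched, since otherwise joining them is blocking. Thus the tame profiles define an SP and swap stable matching rule on $I$. By induction it has an agent $d$ who always gets its first choice.

Call a profile \emph{bad} if $A_d\not\supseteq I\setminus\{d\}$. This does not depend on the ranking of $d$, which we always take to be tame. Suppose that a bad profile exists, and choose one whose set $K\subseteq I$ of non-tame agents has minimum size. Then $K\ne\emptyset$. Let $\mathcal B$ be the set of bad profiles at which all agents in $I\setminus K$ are tame.

\emph{Step 1: choosing the rankings in $K$.} Consider a profile in $\mathcal B$ and any $k\in K$. By minimality, giving $k$ any tame ranking yields $A_d\supseteq I\setminus\{d\}$. Some tame ranking puts $d$ first, so Lemma~\ref{lem:moves}(b) implies that $k\notin A_d$ at the bad profile. Let $d$ put $k$ first. Every tame report of $k$ gives it partner $d$, so $d$ is its only option in $I$. Its actual partner is not $d$, and is therefore $a$ or $b$. If we give $k$ any ranking with both $a$ and $b$ above $d$, it still avoids $d$, and the profile stays in $\mathcal B$.

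From now on let $k$ be the member of $K$ ranked lowest in the pact. By the previous paragraph we may assume the following.
\begin{itemize}
\item Agent $k$ ranks $I\setminus\{d,k\}$ first, then $a,b$, and $d$ last.
\item Every other agent of $K$ ranks $k$ first, then $a,b$, and then the rest.
\end{itemize}

\emph{Step 2: agent $d$ has no option in $I$.} Consider any profile in $\mathcal B$ with these rankings, and let $d$ put $k$ first. By Step~1, $k$ is matched to one of $a,b$. Let $x$ be the partner of the other. If $x\ne d$, joining $a$ and $b$ is blocking: $k$ prefers $x$ to $a$ and $b$, and $x$, if it is an agent, prefers $k$ to them. Hence $x=d$. Since $d$ is tame, $A_d\cap I=\emptyset$.

\emph{Step 3: the case $K=\{k\}$.} Let $d$ put first a vertex $t\in I\setminus\{d,k\}$. If $k$ reported a tame ranking, $\{a,b\}$ and $\{d,t\}$ would be matched. So $k$ has an option in $I\setminus\{d\}$, and with its actual ranking it takes such an option. By Step~2, $d$ is matched to $a$ or $b$. Thus $a$ and $b$ are apart, and each of their partners is a tame agent or a room. Joining them is blocking, a contradiction.

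\emph{Step 4: the case $|K|\ge2$.} One at a time, give each agent $t\in I\setminus(K\cup\{d\})$ a tame ranking with $k$ first and $d$ last within $I$. We check that the profile stays in $\mathcal B$. Let $d$ put $t$ first. Before the change, $t$ has a partner $y\ne d$, by Step~2. If $y\in I$, the new ranking prefers $y$ to $d$. If $y\notin I$, then $t$ has no option in $I$. In both cases $t$ avoids $d$ after the change, so $t\notin A_d$.

Finally let $d$ put $k$ first. By Step~2, $k$ is matched to some $o\in\{a,b\}$, and $d$ to the other. Take $k'\in K\setminus\{k\}$. Its partner $x$ lies in $I\setminus\{d,k\}$. Replace $\{k,o\},\{k',x\}$ by $\{k,x\},\{k',o\}$. Both $k$ and $k'$ gain. If $x$ is an agent, it gets its first choice. If $o$ is an agent, it gains by the choice of $k$. This swap is blocking, a contradiction.
\end{proof}

\subsection{A Common Dictator}
\begin{lemma}\label{lem:two}
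Some agent serves two pacts on disjoint pairs.
\end{lemma}
\begin{proof}
Fix a pact on each admissible pair and an agent serving it. Let $r_1,r_2$ be two rooms of smallest capacities, with $c(r_1)\le c(r_2)$. Each cell in one of these rooms corresponds to an admissible pair. Apply Lemma~\ref{lem:count} with sizes $c(r_1),c(r_2)$, mapping each set of occupants to the agent serving its pact. We obtain pacts $\pi,\sigma$ on disjoint pairs, served by agents $d,d'$ outside both pairs.

Suppose that $d\ne d'$. Let both pacts be followed, let $d$ put $d'$ first, and let $d'$ put a vertex of $\pi$ first. Both must get their first choice, which is impossible.
\end{proof}

Fix the agent $d$ given by this lemma. A pact on a pair avoiding $d$ is \emph{strong} if its agents rank $d$ last and $A_d$ is full whenever it is followed.

\begin{lemma}\label{lem:strong}
Let $\pi,\sigma$ be pacts on disjoint pairs avoiding $d$.
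\begin{itemize}
\item[(a)] If $A_d$ is full whenever both pacts are followed, then $d$ serves $\sigma$.
\item[(b)] If $d$ serves both pacts, then the pair of $\sigma$ has a strong pact.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $e$ serve $\sigma$, and suppose that $e\ne d$. Let both pacts be followed, let $d$ put $e$ first, and let $e$ put a vertex of $\pi$ first. The last condition is automatic if $e$ belongs to the pair of $\pi$. Both $d$ and $e$ must get their first choice, which is impossible.

(b) Let $\{a,b\}$ be the pair of $\pi$. Let $\tau$ be a pact on the pair of $\sigma$ whose rankings end with $a,b,d$. When $\pi$ and $\sigma$ are followed, $A_d$ is full. While $\pi$ is followed, the agents of $\sigma$ belong to $A_d$ whatever they report. By Lemma~\ref{lem:moves}(a), switching them to $\tau$ keeps $A_d$ full. So $d$ serves $\tau$, by part~(a).

Keep $\tau$ in force. Start from a profile at which $\pi$ is followed, and all agents other than $d$ outside the two pairs rank $d$ first and $a,b$ last. Here $A_d$ is full. Now move $d$ to the top of the ranking of each agent in $\{a,b\}$, one at a time.

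Suppose that one such move, say that of $a$, removes a vertex $t$ from $A_d$. Since $d$ serves $\tau$, we have $t\notin\{a,b\}$, and $b$ stays in $A_d$. Let $d$ report $t\succ b\succ\cdots$. After the move, $d$ is matched to $b$. Then $a$ gets neither of its top two choices $d,b$, so $b\notin A_a$. Before the move, $d$ is matched to $t$. The agents in $\{a,b\}$ prefer the other vertex of this pair to every vertex except possibly $d$. All remaining agents other than $d$ rank $a,b$ below every other vertex except possibly $d$. So $a$ and $b$ are matched, as otherwise joining them is blocking. This gives $b\in A_a$, a contradiction, because $A_a$ does not depend on the report of $a$.

Hence $A_d$ is full at a profile where every agent other than $d$ outside the pair of $\tau$ ranks $d$ first. Each of these agents always lies in $A_d$. Applying Lemma~\ref{lem:moves}(b) to them in turn shows that $A_d$ is full whatever they report. Thus $\tau$ is strong.
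\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
Form a graph on the admissible pairs avoiding $d$, with disjoint pairs adjacent. This graph is connected. Indeed, if $q\le1$, there are at least five vertices besides $d$, so any two intersecting pairs have a common neighbor. If $q\ge2$, there are at least three agents besides $d$. Then any two pairs with the same room have a common neighbor, and any two single rooms occur in adjacent pairs.

By Lemmas~\ref{lem:two} and~\ref{lem:strong}(b), some pair has a strong pact. By both parts of Lemma~\ref{lem:strong}, this property passes to adjacent pairs. So every admissible pair avoiding $d$ has a strong pact.

Suppose that $t\notin A_d$ at some profile, where $t\ne d$. If $t$ is an agent and $q\ge1$, let it switch to a strong pact with a single room. This ranking puts $d$ last, so $t\notin A_d$ still holds by Lemma~\ref{lem:moves}(a), a contradiction. Otherwise $t$ is a room or $q=0$. Let $d$ put $t$ first, and let $b\ne d$ be the partner of $t$. The pair $\{t,b\}$ is admissible. Let its agents switch to a strong pact, one at a time. Each puts its current partner first, so the pair stays matched. Again $t\notin A_d$, a contradiction.
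\end{proof}

By Lemma~\ref{lem:lift}, every mechanism in case~(A) has a group dictator.

\section{From Roommates to Rooms}\label{sec:rooms}
In this section the capacities are arbitrary.

\begin{proposition}\label{prop:rooms}
A group dictator $d$ of an SP and swap stable mechanism is a dictator.
\end{proposition}

We first show that the rankings of groups reported by other agents do not affect the rooms open to $d$. We are then free to choose these rankings so as to create blocking swaps.

\begin{lemma}\label{lem:indep}
The set $O_d$ depends only on the room rankings of the other agents.
\end{lemma}
\begin{proof}
Fix these room rankings. All types of agents other than $d$ below have them. Every option set of $d$ contains a cell with each of its groups. This gives the following fact.
\begin{itemize}
\item[$(\dagger)$] Suppose that two option sets $O,O'$ of $d$ have the same cells with group $G$, and that $(H,r)\in O'\setminus O$. Then some type of $d$ chooses group $G$ from $O$ and group $H$ from $O'$.
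\end{itemize}
Indeed, $r$ must be shared. Give it value $1$, and give value $0$ to $H$ and to all other shared rooms. Choose the value of $G$ so that its best available cell has utility $1/2$, and give all other groups very low values.

Now vary the type of one agent $k\ne d$, and let $G$ contain $d$ and $k$. The cells of $O_d$ with group $G$ do not change. To see this, let $d$ report a group-first type with best cell $(G,r)$. Then $G$ always forms, so the choice of $k$ from its own option set depends only on its room ranking. This choice is $(G,r)$ exactly when $(G,r)\in O_d$.

Next, let $Q^+$ put $G$ first, let $Q^-$ put $G$ last, and let $Q$ be any type of $k$. We claim that
\begin{equation}\label{eq:sand}
O_d(Q^+)\subseteq O_d(Q)\subseteq O_d(Q^-).
\end{equation}
If the first inclusion fails, $(\dagger)$ gives a type of $d$ for which $G$ forms under $Q$ but not under $Q^+$. If the second fails, it gives one for which $G$ forms under $Q^-$ but not under $Q$. Either way, $k$ has a profitable misreport.

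If some capacity is at least $3$, there are two groups containing $d$ and $k$. Take a type $Q^*$ that puts one first and the other last. By \eqref{eq:sand}, $O_d(Q)=O_d(Q^*)$ for every $Q$, and we are done.

Suppose now that all capacities are at most $2$. We use the language of Section~\ref{sec:match}. Call a group-first type a \emph{fan} if it ranks $d$ first, and a \emph{foe} if it ranks $d$ last. By \eqref{eq:sand}, replacing a fan by a fan, or a foe by a foe, never changes $O_d$. Also, $O_d$ always lies between its value when all others are fans and its value when all are foes. So it suffices to consider profiles of fans and foes, and to show that turning one fan $k$ into a foe adds no cell.

Suppose that it adds $(\{d,t\},r)$. Then $t\ne k$. Let $\ell$ be a single room if there is one, and otherwise an agent outside $\{d,k,t\}$. The pair $\{k,\ell\}$ is admissible. Without changing $O_d$, we may assume that, apart from $d$, all agents outside $\{d,k,\ell\}$ rank $k,\ell$ last, and $\ell$, if it is an agent, ranks $k$ first. Consider three group-first types of $k$:
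\[
Q_1:\ d\succ\ell\succ\cdots,\qquad Q_2:\ \ell\succ d\succ\cdots,\qquad Q_3:\ \ell\succ\cdots\succ d.
\]
Under each of them, if $d$ is matched to $t$ then $k$ is matched to $\ell$, as otherwise joining $k$ and $\ell$ is blocking. We apply $(\dagger)$ three times, recalling that $O_d(Q_1)\subseteq O_d(Q_2)\subseteq O_d(Q_3)$.

First, $O_d(Q_1)$ and $O_d(Q_2)$ have the same cells with partner $\ell$. Otherwise some type of $d$ chooses $k$ under $Q_1$ and $\ell$ under $Q_2$. Under $Q_2$, agent $k$ then gets neither $\ell$ nor $d$, although it could get $d$.

Second, these two sets have the same cells with partner $t$. Otherwise, by the first point, some type of $d$ chooses $\ell$ under $Q_1$ and $t$ under $Q_2$. Under $Q_1$, agent $k$ then gets neither $d$ nor $\ell$, although reporting $Q_2$ gives it $\ell$.

Thus $(\{d,t\},r)\in O_d(Q_3)\setminus O_d(Q_2)$. So some type of $d$ chooses $k$ under $Q_2$ and $t$ under $Q_3$. Agent $k$ of type $Q_2$ then gains by reporting $Q_3$, a contradiction.
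\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rooms}]
Fix the room rankings of the other agents, and hence the set $O=O_d$. We may give these agents any rankings of groups. All single rooms are already available to $d$. Let $r$ be a shared room.

Suppose that $(G,r)\in O$ but $(G',r)\notin O$, where $G'$ is obtained from $G$ by replacing an agent $b\ne d$ with an agent $j\notin G$. Let $d$ rank $(G',r)$ first and $(G,r)$ second, so that it receives $(G,r)$. Let the other members of $G'$ put $G'$ first, and let $b$ put $G$ last. Let all remaining agents prefer groups without $j$ to groups with $j$. Swapping $b$ and $j$ is then blocking. Such replacements connect all groups of $d$ of size $c(r)$. Hence $r$ is available to $d$ with all these groups or with none.

Suppose that it is available with none. Take $(G,s)\in O$ with $|G|=c(r)$. By giving $r$ a very large value, let $d$ rank all its cells in room $r$ first and $(G,s)$ next. It receives $(G,s)$. Let the other members of $G$ put $G$ last. Let all agents outside $G$ prefer groups that meet $G$ to groups that do not. Since $|G|\ge2$, swapping $d$ with any occupant of $r$ is blocking. Therefore $O$ contains every cell of $d$.
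\end{proof}

This proves Theorem~\ref{thm:main}(A), and hence also part~(B) for capacities at most $2$.

\section{Rooms of Arbitrary Capacity}\label{sec:large}
Let the largest capacity be $c\ge3$, and let the mechanism be PO. Two agents now have several groups in common, which makes option sets rigid.

\begin{lemma}\label{lem:rigid}
Let $k\ne d$ have a group-first type. Suppose that $A_d$ has at least three groups, at least two of which contain $k$. Then $A_d$ does not change when $k$ switches to another group-first type.
\end{lemma}
\begin{proof}
It suffices to treat a switch that leaves the ranking of groups unchanged or transposes two adjacent groups. Write $A,A'$ for $A_d$ before and after. The group of $k$ can change only from one transposed group to the other. Let $Y$ be a set of groups that all contain $d$ and $k$, with both or neither of the transposed groups in $Y$. For every type of $d$, the switch then preserves whether $d$ receives a group in $Y$.

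Suppose that some $G\in A$ containing $k$ is not transposed, and take $Y=\{G\}$. Letting $d$ put $G$ first gives $G\in A'$. For $H\ne G$, the report $H\succ G\succ\cdots$ yields $G$ exactly when $H$ is unavailable. So $A=A'$.

Otherwise the two transposed groups $G,G'$ both lie in $A$. Take $Y=\{G,G'\}$. Then $A'$ meets $Y$, and the reports $H\succ G\succ G'\succ\cdots$ show that $A\setminus Y=A'\setminus Y$. Choose $H$ in this nonempty set. The report $G\succ H\succ\cdots$ must still yield a group in $Y$ after the switch, so $G\in A'$. Likewise $G'\in A'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(B) for $c\ge3$]
We use induction on $m$. By Lemma~\ref{lem:lift} and Proposition~\ref{prop:rooms}, it suffices to find $d$ such that $A_d$ is full at all profiles of selected types. Call the set of groups of an assignment a \emph{grouping}. If every agent puts first its group in one common grouping, then PO forces this grouping.

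For $m=2$, the group of any agent determines the grouping. There are at least three groupings, and each agent can rank them arbitrarily. So Theorem~\ref{thm:gs} applies. Now let $m\ge3$, and order the rooms so that $c(r_1)\le\dots\le c(r_m)=c$.

\emph{Step 1: removing a cell.} Fix a cell $(T,r)$ with $r\in\{r_1,r_2\}$, and fix group-first types for $T$ that rank this cell first. Call a cell \emph{inner} if it avoids both $T$ and $r$. A type of an agent outside $T$ is \emph{tame} if it ranks all cells meeting $T$ below all inner cells, and in addition:
\begin{itemize}
\item when $c(r)<c$, it ranks all cells in room $r$ below all inner cells;
\item when $c(r)=c$, it has $r$ as its worst room of capacity $c$.
\end{itemize}
At a tame profile the assignment contains $(T,r)$. Otherwise consider room $r$ together with the rooms containing members of $T$. Put $T$ in $r$, and redistribute the other occupants of these rooms over the others of these rooms. Everybody involved gains, except possibly when $c(r)=c$ and $r$ held a set $S$ disjoint from $T$. In that case only $r_1$ can be smaller than $c$, and then it cannot hold all of $T$. So another room involved has capacity $c$. Giving that room to $S$, we again contradict PO.

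Tame types induce every allowed ranking of the inner cells. They therefore define an SP and PO mechanism on the market without $T$ and $r$, which still has a room of capacity $c$. By induction this mechanism has a dictator $d$.

\emph{Step 2: dropping tameness.} Let $\mathcal G$ be the family of groups of size $c$ that contain $d$ and avoid $T$. We claim that $\mathcal G\subseteq A_d$ whatever the agents outside $T$ report. We free these agents one at a time. Fix the other types, and suppose that $\mathcal G\subseteq A_d$ for every tame type of $k$. As $|N\setminus T|>c\ge3$, there are distinct $G,G'\in\mathcal G$ containing $k$. Each is put first by some tame type of $k$. By Lemma~\ref{lem:moves}(b), for every type $Q$ of $k$,
\begin{equation}\label{eq:all}
G\in A_d(Q)\ \text{ or }\ G'\in A_d(Q)\quad\Longrightarrow\quad\mathcal G\subseteq A_d(Q).
\end{equation}
Let $Q^*$ put $G'$ first and $G$ last. When $d$ puts $G'$ first, $k$ can obtain $G'$ by a tame report, so it obtains $G'$ under $Q^*$. Thus $G'\in A_d(Q^*)$, and \eqref{eq:all} gives $G\in A_d(Q^*)$. By Lemma~\ref{lem:moves}(a), $G\in A_d(Q)$ for every $Q$. The claim follows from \eqref{eq:all}.

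\emph{Step 3: combining two cells.} Apply Lemma~\ref{lem:count} to the dictators found in Step~1. We obtain disjoint cells $(T,r_1)$ and $(T',r_2)$ whose dictators $d,d'$ both lie outside $T\cup T'$. Give $T$ and $T'$ their fixed types. If $d\ne d'$, then by Step~2 agent $d$ can insist on a group containing $d'$ while $d'$ insists on a different group. Hence $d=d'$.

Give all other agents group-first types. Then $A_d$ contains every group of $d$ of size $c$ that avoids $T$ or avoids $T'$. There are at least three such groups, and each $k\ne d$ lies in at least two of them. Repeated use of Lemma~\ref{lem:rigid} shows that $A_d$ is the same at all group-first profiles. Every grouping is forced at one of these profiles, so this common set is full.
\end{proof}

\section{Serial Dictatorship and Top Trading Cycles}\label{sec:sd}
A \emph{sequential dictatorship} works as follows.
\begin{enumerate}
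\item While at least two rooms remain and one of them is shared, choose a remaining agent as a function of the reports of the agents already placed. This agent takes its best cell among the remaining agents and rooms, and the cell is removed.
\item If one room remains, give it to the remaining agents. If several single rooms remain, allocate them by a \emph{final mechanism}, also chosen as a function of the reports of the agents already placed.
\end{enumerate}

\begin{theorem}\label{thm:char}
In the model of Section~\ref{sec:model}, a mechanism is SP and PO if and only if it is a sequential dictatorship whose final mechanisms are SP and PO. If all capacities are at most $2$, the same holds with swap stability in place of PO. In particular, if all rooms are double, the SP and 4PS mechanisms, the SP and PO mechanisms, and the sequential dictatorships coincide.
\end{theorem}
\begin{proof}
Let a mechanism satisfy the axioms. If there is only one room, or no shared room, there is nothing to prove. Otherwise Theorem~\ref{thm:main} gives a dictator. Fix its report, which determines its cell $(S,r)$, and fix the reports of the other members of $S$. This cell forms whatever the rest report. Their types induce every allowed ranking of the remaining cells, and the mechanism on the remaining market inherits the axioms. Since we allow several types with the same ranking, induction on the number of rooms applies.

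Conversely, in a sequential dictatorship an agent's report has no effect until the agent picks, is picked, or enters the final mechanism. In none of these cases can it gain by lying. A Pareto improvement must keep the first picker's cell, then the second picker's cell, and so on. It is therefore a Pareto improvement on the outcome of the final mechanism. In particular, a blocking swap must be a blocking swap in that outcome. If all rooms are double, no final mechanism is used.
\end{proof}

\paragraph{Top Trading Cycles}
A trading mechanism starts from an initial assignment $\omega$. It is \emph{individually rational} if no agent ever ends up worse off than in $\omega$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, in case (A) or (B), the mechanism is not individually rational for any fixed initial assignment $\omega$.
\end{corollary}
\begin{proof}
The dictator belongs to at least two cells in shared rooms. Let it rank first such a cell that is not in $\omega$, and let another member of that cell rank it last. This member ends up worse off than in $\omega$.
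\end{proof}

\paragraph{2-Person Stability}
A \emph{2PS blocking pair} consists of two agents in different rooms who both gain by swapping. Leng and Roy~\cite{LR} showed that SD leaves at most $n^2-n$ such pairs. No mechanism with the same two axioms has a better guarantee.

\begin{corollary}
With $n\ge2$ double rooms, every deterministic SP and 4PS mechanism leaves at least $n^2-n$ 2PS blocking pairs at some profile of strict utilities.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:char} we can build a group-first profile round by round. The types fixed so far determine the next picker. In the last round, call either remaining agent the picker. Choose any other remaining agent as its mate. Both rank all agents already placed above all others. Among the others, the picker ranks its mate first, and the mate ranks the picker last. The mate of round $i$ then forms a 2PS blocking pair with each of the $2(n-i)$ agents placed later. Summing over $i$ gives $n^2-n$.
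\end{proof}

\section{Conclusion}
For strict additive utilities over roommates and double rooms, strategy-proofness and 4-person stability leave the designer of a deterministic mechanism only the choice of a picking order. One double room among single rooms already forces a dictator.

For larger rooms our proof uses Pareto optimality and arbitrary values for sets of roommates. We do not know whether swap stability suffices there, or whether the result holds when values are also additive over individual roommates. Markets with empty beds and mechanisms that are truthful only in expectation are further natural directions.

\end{document}
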